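# Sharp Worst-Case Level for an Edge Multiscale Hybrid Schwarz Iteration for High-Frequency Helmholtz Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the level $\ell$ of the edge multiscale coarse space can be lowered in the hybrid Schwarz iteration of Fu, Gong, Li and Wang, if convergence is required for every admissible decomposition and partition of unity. We consider the constant-coefficient impedance problem on a convex polytope in two or three dimensions, with lowest-order elements and $k^3h^2$ small. The subdomains are convex, with diameter and overlap a small fixed multiple of $1/k$. We make one change to the method: subdomains next to the physical boundary keep all their discrete traces. If $k2^{-5\ell}$ is small, we prove that the coarse problem is well posed and that the convergence factor is $O(k2^{-5\ell}+(kh)^{-1/2}2^{-3\ell/2})$. Hence the level
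$$\max\Big\{\tfrac15\log_2k,\ \tfrac13\log_2\tfrac1{kh}\Big\}+O(1)$$
suffices. Both terms are sharp. On the square and the cube, for dyadic Cartesian meshes and large $k$ in an arithmetic progression, we construct admissible partitions of unity for which the iteration diverges at a level that is smaller by only a bounded amount. In the first construction the error of the coarse space forms an optical resonator. In the second, refining the fine mesh causes divergence.

## 1 Introduction

Finite element discretizations of the Helmholtz equation with a large wavenumber $k$ lead to large, indefinite and non-normal linear systems. Restricted additive Schwarz methods with local impedance conditions (RAS-imp) suit parallel computers, and a one-level theory is given in [11]. When the subdomains shrink to the size of a wavelength, a coarse space has to carry the waves across the domain, and its dimension governs the cost.

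Wavenumber-explicit two-level theories exist for spectral coarse spaces [14, 17], for localized orthogonal decompositions [16], and in an abstract setting [9]. They rest on quasi-optimality of the coarse Galerkin method. Galkowski, Spence and Tournier [10] recently went beyond this regime for piecewise polynomials of degree $p$ on a coarse mesh of width $H$. For nontrapping problems they obtain convergence when $k(kH)^{2p}$ is small, and they support the sharpness of this condition by experiments. The link between phase errors and the failure of two-grid methods is familiar from Fourier analysis [19].

Edge multiscale spaces [8] require no eigenproblems. On each subdomain one takes Helmholtz harmonic extensions of piecewise linear boundary data with $2^\ell$ intervals per edge, and multiplies them by a partition of unity. Fu, Gong, Li and Wang [6] combined this space with RAS-imp in the method EMs-HS. Their convergence theorem allows any Lipschitz partition of unity. It takes subdomains of size $H\simeq1/k$, a fine mesh with $Ck^{-3}\le h\lesssim k^{-3/2}$, and a level of about $\min\{2\log_2k,\log_2(H/h)\}$. In that range, this level retains a fixed fraction of all discrete traces. Their experiments converge with far smaller levels, but also show divergence at $\ell=0$. For a variant with modified impedance conditions, Fu, Gong, Li and Liao [7] proved contraction with $\ell=\lceil(\frac12+\varepsilon)\log_2k\rceil$, $H\simeq k^{-1-\varepsilon}$ and $h\simeq k^{-2-\varepsilon}$.

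In this work we find the exact order of the level needed by a convergence theorem that covers all partitions of unity. We assume that $kH$ is a small constant and that $k^3h^2$ is small, and we keep all traces in the subdomains next to $\partial\Omega$. Theorem 1 shows that, for small $k2^{-5\ell}$, the error transfer operator $\mathcal E$ has spectral radius
$$\rho(\mathcal E)\lesssim k2^{-5\ell}+(kh)^{-1/2}2^{-3\ell/2}.\tag{1.1}$$
For $h\simeq k^{-3/2}$ the level $\frac15\log_2k+O(1)$ therefore suffices. The coarse dimension, boundary layer included, drops from the $k^{5/2}$ and $k^4$ of [6] to $k^{11/5}$ and $k^{17/5}$ in two and three dimensions.

Our main contribution is that each term of (1.1) can produce an eigenvalue outside the unit disc. A lower bound on $\|\mathcal E\|$ would not show this, because $\mathcal E$ is non-normal and the impedance boundary lets errors escape. Both examples are posed on the square or the cube, on Cartesian meshes.

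In Theorem 2 we place small subdomains with ordinary tent weights half a wavelength apart. Their approximation errors act on coarse waves as two facing mirrors, and a mode of this resonator is amplified by the iteration. The $1\times k^{-1/2}$ geometry is borrowed from counterexamples for Schrödinger operators [2, 15], and the limiting eigenproblem is that of Fox and Li [5].

In Theorem 3 we turn the factor $(kh)^{-1/2}$ into an eigenvalue. This factor comes from an estimate of Hu and Li [14], and it appeared pessimistic in the experiments of [17]. Corollary 1 combines the three theorems. The lower bounds concern the stationary iteration and specially designed partitions of unity. They do not exclude smaller levels for a particular partition, or with Krylov acceleration.

Sections 2–4 describe the discretization, the iteration and the coarse space. Section 5 proves (1.1), and Section 6 contains the examples. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\langle\cdot,\cdot\rangle$ for surface inner products. Constants $C,c>0$ are independent of $k,h,\ell$ and of $\kappa=kH$. The constants $C_\kappa$, and those hidden in $\lesssim$ and $\simeq$, may depend on $\kappa$.

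## 2 The Helmholtz equation and its discretization

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polytope, and consider
$$-\Delta u-k^2u=f\ \text{ in }\Omega,\qquad \partial_nu+\mathrm iku=g\ \text{ on }\partial\Omega .$$
Let $V_h$ consist of linear elements on a quasi-uniform simplicial mesh, or of multilinear elements on a uniform Cartesian mesh. The nodal interpolant is $\Pi_h$. Throughout, $k\ge1$ and $k^3h^2\le C_0$ with $C_0$ sufficiently small.

**From now on lengths are measured in units of $1/k$.** This does not change the spectrum of any iteration. The wavenumber becomes $1$, the diameter of $\Omega$ is of order $k$, and the mesh width is $\hbar=kh$. Let $V=H^1(\Omega)$ with its usual norm, which is the rescaled $k$-weighted norm, and let $\operatorname{dist}$ refer to this norm. Put
$$a(u,v)=(\nabla u,\nabla v)-(u,v)+\mathrm i\langle u,v\rangle_{\partial\Omega},\qquad b(u,v)=a(u,v)+2(u,v).$$
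Both forms are uniformly bounded on $V$, and $\Re b(v,v)=\|v\|_V^2$.

We use two classical facts [3, 12, 13, 18]. First, the solution of the impedance problem satisfies
$$\|u\|_V\le C\big(k\|f\|+k^{1/2}\|g\|_{L^2(\partial\Omega)}\big).\tag{2.1}$$
Second, let $D$ be a convex polytope, and let $u\in H^1(D)$ have $\Delta u\in L^2(D)$. If $u=0$ or $\partial_nu\pm\mathrm iu=0$ on $\partial D$, then
$$|u|_{H^2(D)}\le C\big(\|\Delta u\|_{L^2(D)}+\|u\|_{H^1(D)}\big).\tag{2.2}$$

Let $\mathcal S$ and $\mathcal S_h$ map $f$ to the exact and the discrete solution with $g=0$. The next lemma is a form of the modified duality argument of preasymptotic error analysis [4], which was used for Schwarz methods in [10].

**Lemma 1 (Splitting of Galerkin errors).** Let $X$ be $V$ or $V_h$, and suppose that the problem in $X$ has a solution operator with $\|\mathcal S_Xf\|_V\le Ck\|f\|$. Let $X_0\subset X$ be finite-dimensional and closed under conjugation. Set
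$$W=\{e\in X:a(e,X_0)=0\},\qquad Z=\{r\in X:b(r,X_0)=0\}.$$

(i) The map $r\mapsto e=r+y$, with $y=2\mathcal S_Xr$, is a bijection from $Z$ to $W$, and
$$(y,g)=b(r,\mathcal S_X^*g)-(r,g)\qquad\forall g\in L^2(\Omega).\tag{2.3}$$

(ii) Suppose that $\operatorname{dist}(\mathcal S_Xf,X_0)\le\epsilon\|\mathcal S_Xf\|+\gamma\|f\|$ for all $f$, with $\gamma+k\epsilon^2$ sufficiently small. Then the Galerkin problem in $X_0$ is well posed, and
$$\|r\|_V\le C\operatorname{dist}(e,X_0),\qquad\|y\|_V\le C(1+k\epsilon)\|r\|_V.\tag{2.4}$$

*Proof.* We have $a(e,v)=b(r,v)$ for all $v\in X$, and both forms are nondegenerate on $X$. This gives the bijection. The function $z=\mathcal S_X^*g=\overline{\mathcal S_X\bar g}$ satisfies $a(v,z)=(v,g)$ on $X$. Hence $(y,g)=a(y,z)=2(r,z)=b(r,z)-(r,g)$.

In (2.3) we may subtract any element of $X_0$ from $z$, so $\|y\|\le C(1+k\epsilon)\|r\|_V$. The identity $b(y,y)=2(y+r,y)$ gives the same bound for $\|y\|_V$. Since $r\in Z$,
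$$\|r\|_V\le C\operatorname{dist}(r,X_0)\le C\operatorname{dist}(e,X_0)+C(\epsilon+k\epsilon^2+\gamma)\|r\|_V,$$
and the last term can be absorbed. In particular $W\cap X_0=\{0\}$. ∎

By (2.2), the lemma applies to $V_h\subset V$ with $\epsilon=\gamma=C\hbar$. This recovers the estimates of [20]:
$$\|\mathcal S_hf\|_V\le Ck\|f\|,\qquad\|(\mathcal S-\mathcal S_h)f\|_V\le Ck(\hbar+k\hbar^2)\|f\|.\tag{2.5}$$

## 3 The hybrid Schwarz iteration

**Assumption 1 (Admissible decompositions).** A constant $\Lambda$ is given, and $\kappa=kH$ is fixed and sufficiently small.

1. The subdomains $\Omega_i$ are convex polytopes resolved by the mesh. Each contains a ball of diameter $\kappa$, has diameter at most $\Lambda\kappa$, and meets at most $\Lambda$ others.
2. The usual trace, regularity and interpolation constants of $\kappa^{-1}\Omega_i$ are at most $\Lambda$. This holds, for example, if there are finitely many shapes.
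3. The weights $\chi_i\in V_h$ satisfy $\chi_i\ge0$, $\sum_i\chi_i=1$, $\operatorname{supp}\chi_i\subset\overline\Omega_i$ and $|\nabla\chi_i|\le\Lambda/\kappa$.

Let $V_{h,i}=V_h|_{\Omega_i}$ and $V_{h,i}^0=V_{h,i}\cap H_0^1(\Omega_i)$. Let $R_i^T:V_{h,i}\to V_h$ be the extension by zero nodal values. Products and quotients of finite element functions are always taken node by node.

Let $a_i$ be the form $a$ with $\Omega$ replaced by $\Omega_i$. Since
$$\|v\|_{L^2(\Omega_i)}^2\le C\kappa^2\|\nabla v\|_{L^2(\Omega_i)}^2+C\kappa\|v\|_{L^2(\partial\Omega_i)}^2,$$
we have $(\Re+\Im)\,a_i(v,v)\ge\frac12\|v\|_{H^1(\Omega_i)}^2$. In particular, $a$ is an inner product on $V_{h,i}^0$, equivalent to that of $V$.

Define $Q_iv\in V_{h,i}$ by $a_i(Q_iv,w)=a(v,R_i^Tw)$ for all $w\in V_{h,i}$. Let $Q_0$ be the $a$-Galerkin projection onto a coarse space $V_0\subset V_h$. The error transfer operators of RAS-imp and of the hybrid iteration [6] are
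$$Tv=\sum_i\chi_i\,(v|_{\Omega_i}-Q_iv),\qquad\mathcal E=(I-Q_0)T.\tag{3.1}$$
A function $u\in V_{h,i}$ is called *discrete harmonic* if $a_i(u,V_{h,i}^0)=0$. Each local error $v|_{\Omega_i}-Q_iv$ has this property.

## 4 Coarse space

Call $\Omega_i$ *interior* if its distance from $\partial\Omega$ is at least $\kappa$. Set
$$\eta=2^{-\ell},\qquad\sigma=\hbar^{-1/2}.$$
For an interior subdomain, the edge space $E_{i,\ell}$ consists of the continuous piecewise linear or bilinear functions on a quasi-uniform mesh of $\partial\Omega_i$ with width comparable to $\eta\kappa$. On a cube, each edge is cut into $2^\ell$ equal parts. As in [6], we require $E_{i,\ell}\subset V_h|_{\partial\Omega_i}$, so that $\hbar\le C\eta\kappa$.

For the other subdomains we take $E_{i,\ell}=V_h|_{\partial\Omega_i}$. This is our only change to the method. It concerns $O(k^{d-1})$ subdomains and contributes $O(h^{1-d})$ functions.

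For $g\in L^2(\partial\Omega_i)$, let $\mathcal H_ig$ be the discrete harmonic function whose trace is the $L^2$ projection of $g$ onto $V_h|_{\partial\Omega_i}$. The coarse space is
$$V_0=\sum_i\chi_i\mathcal H_iE_{i,\ell}.$$
It has a real basis. From now on, $W$ and $Z$ refer to the pair $V_0\subset V_h$.

Let $\mathcal I_i$ be the $L^2$ projection onto $E_{i,\ell}$, and put $[g]_i=\|g-\mathcal I_ig\|_{L^2(\partial\Omega_i)}$. On interior subdomains, standard trace and interpolation estimates give
$$[v]_i\lesssim\eta^{1/2}\|v\|_{H^1(\Omega_i)},\qquad[v]_i\lesssim\eta^{3/2}\|v\|_{H^2(\Omega_i)},\qquad[v]_i\le C(\eta\kappa)^2\|D^2v\|_{L^2(\partial\Omega_i)}.\tag{4.1}$$
For a family $g=(g_i)$, in particular for the traces of a single function, write
$$\mathcal Hg=\sum_i\chi_i\mathcal H_ig_i,\qquad[g]^2=\sum_{i\text{ interior}}[g_i]_i^2 .$$

## 5 Convergence analysis

### 5.1 Approximation properties of the local spaces

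We follow the transposition argument of [1, 6]. A factor $\eta^{1/2}$ is gained because the boundary error is orthogonal to $E_{i,\ell}$.

**Lemma 2 (Local approximation).** For an interior subdomain and $g\in L^2(\partial\Omega_i)$,
$$\|\chi_i\mathcal H_i(g-\mathcal I_ig)\|_V\le C\|\nabla\chi_i\|_\infty(\eta\kappa)^{1/2}[g]_i.\tag{5.1}$$
If $\Omega_i$ is a cube and $\operatorname{supp}\chi_i$ has distance at least $\kappa$ from $\partial\Omega_i$, then the left-hand side is $\lesssim(\eta+\hbar^{1/2})[g]_i$.

*Proof.* Let $e=\mathcal H_i(g-\mathcal I_ig)$. Its trace is orthogonal to $E_{i,\ell}$ and has norm at most $[g]_i$. Let $A_{pq}=O(\hbar^{d-2})$ be the nodal matrix of the volume part of $a_i$. It is real and symmetric, and $(Ae)_p=0$ wherever $\chi_i(p)\ne0$. Therefore
$$a(\chi_ie,\chi_ie)=-\tfrac12\sum_{p,q}A_{pq}\big(\chi_i(p)-\chi_i(q)\big)^2e(q)\overline{e(p)}\le C\|\nabla\chi_i\|_\infty^2\|e\|_{L^2(\operatorname{supp}\chi_i)}^2 .$$

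To bound the last norm, dilate $\Omega_i$ by $1/\kappa$. The mesh width becomes $h'=\hbar/\kappa\le C\eta$. Comparison with the function that has the same trace and zero interior nodal values gives $\|e\|_{H^1}\le Ch'^{-1/2}\|e\|_{L^2(\partial\Omega_i)}$. For real $w\in L^2(\Omega_i)$, let $z\in H_0^1$ solve $-\Delta z-\kappa^2z=w$, so that $\|z\|_{H^2}\le C\|w\|$. Green's formula gives
$$|(e,w)|=|a_i(e,z-\Pi_hz)-\langle e,\partial_nz\rangle|\le\big(Ch'^{1/2}\|w\|+[\partial_nz]_i\big)\|e\|_{L^2(\partial\Omega_i)}.$$

Let $x_0$ be the centre of the inscribed ball. On the boundary, $\nabla z=(\partial_nz)n$ and $(x-x_0)\cdot n\ge\frac12$. Hence $\partial_nz$ is the trace of the median of the three functions $-|\nabla z|$, $2(x-x_0)\cdot\nabla z$ and $|\nabla z|$. This median has $H^1$ norm at most $C\|w\|$, so $[\partial_nz]_i\le C\eta^{1/2}\|w\|$. Scaling back proves (5.1).

For the second assertion, take $w$ supported in $\operatorname{supp}\chi_i$. By odd reflection across the faces, $z$ is smooth near $\partial\Omega_i$, with derivatives bounded by $C\|w\|$. The median is then Lipschitz there, and $[\partial_nz]_i\le C\eta\|w\|$. ∎

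Summing (5.1) over the interior subdomains gives
$$\operatorname{dist}(\mathcal Hg,V_0)\lesssim\eta^{1/2}[g].\tag{5.2}$$

### 5.2 Approximation of discrete solutions and of local errors

**Lemma 3 (Discrete solutions).** Let $y=\mathcal S_hf$, and define $\hat y\in V$ by $b(\hat y,v)=2(y,v)$ for all $v\in V$. Then
$$\|y-\mathcal Hy\|_V\le C\kappa\|f\|,\qquad[(Q_iy)_i]\lesssim\eta^{1/2}\|f\|,\tag{5.3}$$
$$\|y-\hat y\|\le\|f\|+C\hbar^2\|y\|,\qquad[y-\hat y]\lesssim\eta^{1/2}\|f\|+\hbar^{3/2}\|y\|,\tag{5.4}$$
$$\sum_{i\text{ interior}}\|\hat y\|_{H^3(\Omega_i)}^2\lesssim\|y\|^2+\|f\|^2.\tag{5.5}$$

*Proof.* The function $y-\mathcal H_iy\in V_{h,i}^0$ solves the local Dirichlet problem with source $f$. Its $H^1$ and $L^2$ norms are at most $C\kappa\|f\|_{L^2(\Omega_i)}$ and $C\kappa^2\|f\|_{L^2(\Omega_i)}$. Multiplying by $\chi_i$ and summing proves the first bound in (5.3). The second follows from $a_i(Q_iy,w)=(f,R_i^Tw)$, coercivity and (4.1).

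Write $y=y_1+y_2$, where $y_2\in V_h$ is the $b$-Galerkin approximation of $\hat y$. Then $b(y_1,v)=(f,v)$ on $V_h$, so $\|y_1\|_V\le\|f\|$. By (2.2), Céa's lemma and duality,
$$\|\hat y-y_2\|+\hbar\|\hat y-y_2\|_V\le C\hbar^2\|y\|.$$
The multiplicative trace inequality and (4.1) give (5.4). Finally, (5.5) is interior regularity for $(1-\Delta)\hat y=2y$, since $\|y\|_V\le2\|y\|+\|f\|$. ∎

Set $\epsilon=\eta^{1/2}(\eta^2+\hbar^{3/2})$. Lemma 3, (4.1) and (5.2) show that, for $y=\mathcal S_hf$,
$$\eta^{1/2}[y]+\operatorname{dist}(Ty,V_0)\lesssim\epsilon\|y\|+\eta\|f\|,\qquad\operatorname{dist}(y-Ty,V_0)\le(C\kappa+C_\kappa\eta)\|f\|.\tag{5.6}$$

**Lemma 4 (Local errors).** For every $v\in V_h$ we have $[(v-Q_iv)_i]\lesssim\sigma\eta\|v\|_V$. Consequently $\operatorname{dist}(Tv,V_0)\lesssim\sigma\eta^{3/2}\|v\|_V$.

*Proof.* Let $u=v-Q_iv$ on an interior subdomain. The expression $a_i(u,w)=a_i(v,w)-a(v,R_i^Tw)$ is unchanged if the interior nodal values of $w$ are set to zero. As in [14], this gives
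$$|a_i(u,w)|\lesssim\sigma\|v\|_{H^1(\widetilde\Omega_i)}\|w\|_{L^2(\partial\Omega_i)},$$
where $\widetilde\Omega_i$ is $\Omega_i$ with one layer of elements added.

Let $\varphi=u-\mathcal I_iu$ on $\partial\Omega_i$, and define $z\in V_{h,i}$ by $a_i(w,z)=\langle w,\varphi\rangle$ for all $w\in V_{h,i}$. Since $|\langle w,\varphi\rangle|\le[w]_i[u]_i$, coercivity gives $\|z\|_{H^1}\lesssim\eta^{1/2}[u]_i$. Let $\xi\in H^1(\Omega_i)$ solve $a_i(\xi,w)=(z,w)$ for all $w\in H^1(\Omega_i)$. By (2.2) and (4.1),
$$\|z\|^2=a_i(\xi-\Pi_h\xi,z)+\langle\Pi_h\xi,\varphi\rangle\lesssim(\hbar\eta^{1/2}+\hbar^{3/2}+\eta^{3/2})\|z\|\,[u]_i .$$
Thus $\|z\|\lesssim\eta^{3/2}[u]_i$, and the multiplicative trace inequality gives $\|z\|_{L^2(\partial\Omega_i)}\lesssim\eta[u]_i$. Finally,
$$[u]_i^2=a_i(u,z)\lesssim\sigma\eta\|v\|_{H^1(\widetilde\Omega_i)}[u]_i.$$
Summation and (5.2) finish the proof. ∎

### 5.3 Convergence of the iteration

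**Theorem 1 (Convergence for every admissible decomposition).** Let Assumption 1 hold, let $k^3h^2\le C_0$, and let $V_0$ be as in Section 4. There are $c_1,C_1>0$, independent of $k,h,\ell$ and of the decomposition, with the following property. If $k2^{-5\ell}\le c_1$, then the Galerkin problem is well posed in every conjugation-invariant space between $V_0$ and $V_h$, and
$$\rho(\mathcal E)\le C_1\Theta,\qquad\Theta=k2^{-5\ell}+(kh)^{-1/2}2^{-3\ell/2}.$$
Moreover, $\|\mathcal E^n\mathcal S_hf\|_V\le(C_1\Theta)^n\,k\|f\|$ for all $n\ge1$.

*Proof.* We have $\epsilon\lesssim\eta\lesssim\sigma\eta^{3/2}$, and $k\epsilon^2\lesssim k\eta^5+\eta$ because $k\hbar^2\le C_0$. By (5.6), Lemma 1(ii) applies with the parameters $C_\kappa\epsilon$ and $C\kappa+C_\kappa\eta$, once $\kappa$ and then $c_1$ are small. It applies equally to larger spaces. This proves well-posedness.

The range of $\mathcal E$ lies in $W$, on which $\operatorname{dist}(\cdot,V_0)$ is a norm. For $e=r+y\in W$, Lemma 4, (5.6) and (2.4) give
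$$\operatorname{dist}(\mathcal Ee,V_0)=\operatorname{dist}(Tr+Ty,V_0)\lesssim\big(\sigma\eta^{3/2}+\epsilon(1+k\epsilon)+\eta\big)\|r\|_V\lesssim\Theta\operatorname{dist}(e,V_0).$$
This bounds the spectral radius.

For the last assertion, (5.6) gives $\operatorname{dist}(\mathcal E\mathcal S_hf,V_0)\lesssim(k\epsilon+\eta)\|f\|$. On $W$ we have $\|e\|_V\lesssim(1+k\epsilon)\operatorname{dist}(e,V_0)$. It remains to note that $(1+k\epsilon)(k\epsilon+\eta)\lesssim k\Theta$. ∎

**Remark 1.** The factor $k$ in the last estimate disappears in the original variables. Thus, if $C_1\Theta\le\frac12$ and the initial guess is zero, a given accuracy relative to $\|f\|$ is reached in a number of steps independent of $k$. The proof also gives $\|\mathcal E\|\lesssim(1+k\epsilon)\sigma\eta^{3/2}$. For $h\simeq k^{-3/2}$, a single step is therefore a contraction in $V$ once $\ell\ge\frac5{16}\log_2k+C_\kappa$.

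## 6 Divergent examples

### 6.1 The decompositions

We take the unit square or cube, so that after scaling $\Omega=(-L,L)^d$ with $L=k/2$. We use multilinear elements on the grid $\hbar\mathbb Z^d$, and assume that
$$\kappa=\frac{\pi}{80m},\qquad k\in(40\mathbb N+5)\kappa,\qquad\kappa/\hbar\text{ is a power of }2,\tag{6.1}$$
where $m$ is a large fixed integer. At the levels used below, $2^{\ell+1}$ divides $\kappa/\hbar$.

The *large cubes* have side $25\kappa$ and are centred at the points of $20\kappa\mathbb Z^d+\kappa e_d$ in $\Omega$. They are cut off at $\partial\Omega$. Their weights are tensor products of trapezoidal functions that equal $1$ up to distance $9.5\kappa$ from the centre and vanish beyond $10.5\kappa$.

Next we choose some *sites* $x_i\in20\kappa\mathbb Z^d$ away from $\partial\Omega$. On $D_i=\{|x-x_i|_\infty\le6\kappa\}$ one large cube has weight $1$, and all other large cubes are at distance at least $\kappa/2$ from $D_i$. At each site we add the *small cube* $\Omega_i=\{|x-x_i|_\infty<\frac32\kappa\}$ with weight $t\psi_i$. Here $\psi_i$ is the tensor-product tent function of $\Omega_i$, and $0<t\le\frac12$. We subtract $t\psi_i$ from the weight of the surrounding large cube.

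Assumption 1 then holds with an absolute constant $\Lambda$. All cubes used in this section are enlargements of distinct cells of a uniform grid of width $\kappa$. Giving each remaining cell a subdomain with weight zero changes nothing, and puts the decompositions in the format of [6].

Both examples need a lower bound near a face of a small cube. Let $F$ be its lower face normal to $e_d$, and let $s$ be the signed distance from $F$, positive inside. Put
$$a_F(u,g)=\langle\nabla_Fu,\nabla_Fg\rangle_F-\langle u,g\rangle_F.$$
For $16\hbar\le\omega\le\kappa$, a *datum of width $\omega$* is a real function $g=\Pi_h\sum_j\alpha_jg_j$ on $F$ with the following two properties. The $g_j$ are supported in the middle halves of disjoint $(d-1)$-cubes of side $\omega$, which lie in the middle third of $F$. They satisfy $|D^ng_j|\le C\omega^{-n}$ for $n\le2$. We put $\|g\|_*^2=\omega^{d-1}\sum_j\alpha_j^2$.

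**Lemma 5 (Discrete Green formula).** Let $g$ be a datum of width $\omega$, and let $p(s)$ be a complex affine function. Set $m_p=\int_0^\hbar(1-s/\hbar)\,\bar p(s)\,ds$. There is $z\in V_{h,i}$, equal to $p(0)g$ on $F$ and zero on the other faces, such that for all $u\in V_{h,i}$
$$\Big|a_i(u,z)-\big(\mathrm i\bar p(0)-\bar p'\big)\langle u,g\rangle_F-m_p\,a_F(u,g)\Big|\le C\kappa\,\omega^{-3/2}\max_{[0,\omega]}|p|\;\|g\|_*\|\psi_iu\|_V.\tag{6.2}$$
Moreover,
$$|a_F(u,g)|\le C\omega^{-2}\|u\|_{L^2(F)}\|g\|_*.\tag{6.3}$$

*Proof.* Take $z=\Pi_h\big(p(s)\vartheta(s/\omega)g\big)$, where $\vartheta$ is smooth, equals $1$ on $[0,\frac14]$ and vanishes beyond $\frac12$.

If a function has second derivatives bounded by $B$, then the $x_j$-derivative of its multilinear interpolant jumps by at most $B\hbar$ across each grid plane normal to $e_j$. Integrate by parts and use an inverse trace inequality. When no boundary terms arise, the Dirichlet form of this interpolant and a finite element function $v$ is then at most $CB$ times the $L^1$ norm of $v$ over the support. Applying this to each $g_j$ on $F$ and using the Cauchy–Schwarz inequality proves (6.3).

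Now split $u=u|_F\,(1-s/\hbar)_++u^\circ$. On $0\le s\le\hbar$ we have $z=p(s)g$. Direct integration shows that the first part of $u$ contributes exactly the two terms subtracted in (6.2). Since $u^\circ=0$ on $F$, the preceding observation gives
$$|a_i(u^\circ,z)|\le C\omega^{-3/2}\max_{[0,\omega]}|p|\;\|g\|_*\|u^\circ\|_{L^2(\operatorname{supp}z)}.$$
On $\operatorname{supp}z$ we have $\psi_i\ge cs/\kappa$. The equivalence of nodal and integral norms and Hardy's inequality give
$$\|u^\circ\|_{L^2(\operatorname{supp}z)}\le C\kappa\|s^{-1}(\psi_iu)\|\le C\kappa\|\psi_iu\|_V.\qquad∎$$

### 6.2 Example 1: a resonator in the coarse space

For a small cube, let $J_ig$ be the component of $t\psi_i\mathcal H_ig\in V_{h,i}^0$ that is $a$-orthogonal to $\psi_i\mathcal H_iE_{i,\ell}$. By Lemma 2,
$$t\psi_i\mathcal H_ig-J_ig\in V_0,\qquad\|J_ig\|_V\le Ct(\eta/\kappa)^{1/2}[g]_i.\tag{6.4}$$
The next lemma says that a small cube responds mainly to the wave that has a crest at its centre.

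**Lemma 6 (Response of one small cube).** Let $\mathsf c=\cos(x_1-x_{i,1})$ and $\mathsf s=\sin(x_1-x_{i,1})$. If $\eta$ and $\hbar/(\eta\kappa)$ are sufficiently small, then
$$c\,t\eta^{5/2}\kappa^{(d+2)/2}\le\|J_i\mathsf c\|_V\le C\,t\eta^{5/2}\kappa^{(d+2)/2},\qquad\|J_i\mathsf s\|_V\le C\kappa\|J_i\mathsf c\|_V .$$

*Proof.* We have $|D^2\mathsf c|\le1$ and $|D^2\mathsf s|\le C\kappa$ on $\Omega_i$. In view of (6.4) and (4.1), only the lower bound needs proof.

Let $\omega=3\eta\kappa$, the width of the edge mesh. Place a scaled copy of a fixed nonnegative smooth bump in the middle quarter of each edge cell in the middle third of $F$, and call the sum $\Gamma$. Let $\delta_1^2$ be the centred second difference quotient in $x_1$ with step $\hbar$. Then $g=-\omega^2\delta_1^2\Pi_h\Gamma$ is a datum of width $\omega$, with $\|g\|_*\le C\kappa^{(d-1)/2}$. Moving $\delta_1^2$ to the other factor shows that
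$$\langle\varphi,g\rangle_F=a_F(\varphi,g)=0\quad(\varphi\in E_{i,\ell}),\qquad\langle\mathsf c,g\rangle_F\ge c\,\omega^2\kappa^{d-1}.$$

Apply Lemma 5 with $p(s)=s$ and $u=\mathcal H_i(\mathsf c-\varphi)$, where $\varphi\in E_{i,\ell}$ is arbitrary. Then $z\in V_{h,i}^0$, so $a_i(u,z)=0$. The left-hand side of (6.2) equals $|\langle u,g\rangle_F-\frac{\hbar^2}6a_F(u,g)|$, which does not depend on $\varphi$. Evaluating it at $\varphi=\mathcal I_i\mathsf c$ and using (6.3) and (4.1), we see that it is at least $(c\omega^2-C\hbar^2)\kappa^{d-1}$. Hence $\|\psi_iu\|_V\ge c\,\omega^{5/2}\kappa^{(d-3)/2}$ for every $\varphi$. ∎

We now choose the sites. Write $x=(x_1,x')$. In the rest of this subsection, $(s,\zeta)=(x_1/L,\,x'/\sqrt L)$ are *beam coordinates*. For constants $\tau_0,\tau\in(0,\frac14)$, let $Y=(0,\tau_0)^{d-1}$ and define two mirrors
$$M_1=(-\tfrac12,-\tfrac12+\tau)\times Y,\qquad M_2=(\tfrac12,\tfrac12+\tau)\times Y,\qquad M=M_1\cup M_2.$$
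Let $M_j^L$ and $M^L$ be the corresponding subsets of $\Omega$. Define a phase $\phi$ by $\phi=0$ on the first mirror and $\phi=d\pi/4$ on the second.

The sites of mirror $j$ are the points $x_i\in\phi e_1+\pi\mathbb Z^d$ whose cells $x_i+(-\frac\pi2,\frac\pi2)^d$ lie in $M_j^L$. By (6.1) they belong to $20\kappa\mathbb Z^d$. On the cell of $x_i$ put
$$\mathsf c_i=(2/\pi^d)^{1/2}\cos(x_1-\phi),\qquad\mathsf s_i=(2/\pi^d)^{1/2}\sin(x_1-\phi),$$
and extend these functions by zero. They form an orthonormal family.

Let $\mathcal N$ be the orthogonal projection of $L^2(\Omega)$ onto the functions that are supported in the cells and orthogonal to all $\mathsf c_i$ and $\mathsf s_i$. Let $\mathbf 1_i\in L^2(M)$ be the normalized indicator of the $i$th cell in beam coordinates, and set
$$\mathcal Py=\sum_i(y,\mathsf c_i)\mathbf 1_i.$$
The projections $\mathcal P\mathcal P^*$ converge strongly to the identity as $L\to\infty$. Below, $o(1)$ and all limits refer to $k\to\infty$ and $k^3h^2\to0$, with the other constants fixed.

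**Lemma 7 (Beam limit).** Let $\mathcal U(s)=\exp(-\mathrm is\Delta_\zeta/2)$, and define $K$ on $L^2(M)$ by
$$(KG)(s)=\frac1{4\mathrm i}\int e^{-\mathrm i|\phi(s)-\phi(s')|}\,\mathcal U(|s-s'|)\,G(s')\,ds'.$$
Then $K$ is compact, and in operator norm
$$\|L^{-1}\mathcal P\mathcal S_h\mathcal P^*-K\|=o(1),\qquad\|\mathcal N\mathcal S_h\|=o(L).$$

*Proof.* By (2.5) we may replace $\mathcal S_h$ by $\mathcal S$. Define the isometries $U_\pm\alpha(x)=L^{-(d+1)/4}e^{\mp\mathrm ix_1}\alpha(s,\zeta)$. For fixed smooth $\alpha$ and $G\in C_c^\infty(M)$, freezing the amplitudes on each cell gives
$$\mathcal NU_\pm\alpha\to0,\qquad\mathcal PU_\pm\alpha\to2^{-1/2}e^{\mp\mathrm i\phi}\alpha,\qquad\mathcal P^*G-2^{-1/2}\sum_\pm U_\pm(e^{\pm\mathrm i\phi}G)\to0.\tag{6.5}$$

*Step 1: compactness.* Let $\|f\|\le1$. Let $v$ be the product of $L^{-1}\mathcal Sf$ with a cutoff at scale $L$ that is supported in $\Omega$ and equals $1$ on $M^L$. By (2.1), $\|v\|\le C$ and $\|(\Delta+1)v\|\le C/L$. Its Fourier transform therefore satisfies
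$$\int\big(1+L^2(|\xi|^2-1)^2\big)|\hat v(\xi)|^2\,d\xi\le C.$$

Fix $R\ge1$. The frequencies with $||\xi|^2-1|>R/L$ contribute at most $C/R$ to $\|v\|$. For $j\ge2$ and fixed values of the other frequency variables,
$$\int_{|\xi_j|>R/\sqrt L}\frac{d\xi_j}{1+L^2(|\xi|^2-1)^2}\le\frac{\pi}{R\sqrt L}.$$
We now argue as in the usual proof of local smoothing. By the Cauchy–Schwarz inequality and Plancherel's theorem, any part of $v$ with frequencies in $|\xi_j|>R/\sqrt L$ has squared norm at most $C/(R\sqrt L)$ on each hyperplane $x_j=\text{const}$. Its squared norm on $M^L$ is thus at most $C/R$.

The remaining frequencies satisfy $|\xi'|\le CR/\sqrt L$ and $|\xi_1\pm1|\le CR^2/L$. They give a function $U_+\alpha_++U_-\alpha_-$, where the $\alpha_\pm$ are bounded in $L^2(\mathbb R^d)$ and have Fourier support in a box depending only on $R$. Such functions form a precompact set in $L^2(M)$.

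Consequently, for each $\delta>0$ there is a finite set $\mathcal F\subset C_c^\infty(M)$ such that, for large $L$ and all $\|f\|\le1$,
$$\min_{\alpha_\pm\in\mathcal F}\|L^{-1}\mathcal Sf-U_+\alpha_+-U_-\alpha_-\|_{L^2(M^L)}\le\delta.\tag{6.6}$$
With (6.5), this proves $\|\mathcal N\mathcal S\|=o(L)$.

*Step 2: the strong limit.* For $G\in C_c^\infty(M)$ put
$$\alpha_\pm(s)=\frac1{2\mathrm i}\int_{\pm(s-s')>0}\mathcal U(|s-s'|)G(s')\,ds',\qquad\text{so that}\quad\pm2\mathrm i\,\partial_s\alpha_\pm-\Delta_\zeta\alpha_\pm=G.$$
These functions are smooth and decay rapidly in $\zeta$. The function $u=LU_\pm\alpha_\pm$ satisfies
$$-\Delta u-u=U_\pm(G-L^{-1}\partial_s^2\alpha_\pm).$$
Its impedance trace vanishes on the face $x_1=\mp L$. On $x_1=\pm L$ it equals $\pm U_\pm\partial_s\alpha_\pm$ and has norm $O(L^{-1/2})$. On the other faces it is smaller than any power of $1/L$. By (2.1), $\|\mathcal SU_\pm G-u\|=O(1)$.

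Together with (6.5), this shows that the uniformly bounded operators $K_L=L^{-1}\mathcal P\mathcal S\mathcal P^*$ converge strongly to $K$. The adjoint of $K_L$ is its complex conjugate, so the adjoints converge strongly too.

*Step 3: the norm limit.* By (6.5) and (6.6), there is a fixed orthogonal projection $\Pi$ of finite rank with $\|(I-\Pi)K_L\|\le\delta+o(1)$. Then $\|(I-\Pi)K\|\le\delta$. Strong convergence of the adjoints gives $\|\Pi(K_L-K)\|\to0$. Since $\delta$ is arbitrary, $K$ is compact and $\|K_L-K\|\to0$. ∎

**Lemma 8 (A resonator mode).** One can choose $\tau_0$ and $\tau$, depending only on $d$, so that $K$ has an eigenvalue $\nu$ with $\Re\nu<0$.

*Proof.* The operator $e^{-\mathrm id\pi/4}\mathcal U(1)$, compressed to $L^2(Y)$, has the kernel
$$(2\pi)^{-(d-1)/2}e^{-\mathrm i\pi/4}e^{-\mathrm i|\zeta-\zeta'|^2/2}.$$
Up to a relative error $O(\tau_0^2)$, it is $e^{-\mathrm i\pi/4}$ times a positive operator of rank one. Fix $\tau_0$ so small that it has an eigenvalue $\mu_0$ with $\Re\mu_0>0>\Im\mu_0$.

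Rescale the $s$-interval of each mirror to $(0,1)$, and write $\frac{4\mathrm i}\tau K=\mathcal D_\tau+\mathcal C_\tau$. Here $\mathcal D_\tau$ acts within each mirror and $\mathcal C_\tau$ couples the two. Since $\mathcal U$ is a unitary group, $\|\mathcal D_\tau\|\le1$, and as $\tau\to0$ the operators $\mathcal D_\tau$ converge strongly to the average $\mathcal D_0$ over $s$. The kernels of $\mathcal C_\tau$ converge uniformly, so $\mathcal C_\tau\to\mathcal C_0$ in norm, with $\mathcal C_0$ compact.

The operator $\mathcal D_0+\mathcal C_0$ has the eigenvalue $1+\mu_0$, with an eigenfunction that is independent of $s$ and equal on both mirrors. Note that $|1+\mu_0|>1$.

On $|\mu|>1$, the holomorphic Fredholm families $I-(\mu-\mathcal D_\tau)^{-1}\mathcal C_\tau$ converge in norm, locally uniformly. Their singular points are the eigenvalues of $\mathcal D_\tau+\mathcal C_\tau$. The limit is singular at $1+\mu_0$ and invertible on a small circle about this point, which we take in $\{|\mu|>1,\ \Im\mu<0\}$. Suppose that, along a sequence $\tau\to0$, there were no singular point inside the circle. The maximum principle would then bound the inverses at the centre, and the limit would be invertible there. Hence, for small $\tau$, there is an eigenvalue $\mu$ with $\Im\mu<0$. Take $\nu=\tau\mu/(4\mathrm i)$. ∎

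**Theorem 2 (Divergence below $\frac15\log_2k$).** There is $\rho_0>1$, depending only on $d$, such that the following holds for every sufficiently large $m$ in (6.1). For each $N\ge1$ there is $c_2>0$ such that, whenever $k$ is sufficiently large, $k^3h^2$ is sufficiently small, (6.1) holds, and
$$(kh)^{-1/3}\le Nk^{1/5},\qquad\tfrac12c_2k^{1/5}<2^\ell\le c_2k^{1/5},$$
the decomposition above, with a suitable $t$, has a well-posed coarse problem and $\rho(\mathcal E)\ge\rho_0$.

*Proof.* Fix $\beta>0$ such that $\Re(\beta\nu)<-1$ and $I+\beta K$ is invertible. The family $I+(1-\lambda)\beta K$ is singular at $\lambda_0=1+1/(\beta\nu)$, and $0<|\lambda_0|<1$. Choose a closed disc $\mathbb D\subset\{0<|\lambda|<1\}$ centred at $\lambda_0$, on whose boundary the family is invertible. These choices depend only on $d$.

The functions $J_i\mathsf c_i$ are real, and are translates of one another up to sign. By Lemma 6, for small $c_2$ we can choose $t\simeq(k\eta^5)^{-1/2}$ with $t\le\frac12$ such that
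$$J_i\mathsf c_i=(\beta/L)^{1/2}w_i,\qquad a(w_i,w_i)=1.$$
Let $P$ be the projection of $V_h$ onto $Z$ along $V_0$, so that $\|Pv\|_V\le C\operatorname{dist}(v,V_0)$. Define
$$\mathcal WG=\sum_i(G,\mathbf 1_i)w_i,\qquad\mathcal W^\sharp r=\sum_ib(r,w_i)\mathbf 1_i.$$
Both maps have norm at most $C$, and $b(r,\mathcal WG)=(\mathcal W^\sharp r,G)$. We study the pencil
$$\Phi(\lambda)r=P(I-\lambda T)(r+2\mathcal S_hr),\qquad r\in Z,\quad|\lambda|\le1.$$
The letter $\varsigma$ denotes any quantity bounded by $C\kappa+o(1)$. Our hypotheses imply $\epsilon=O(L^{-1/2})$, $\sigma\eta^{3/2}=O(1)$ and $\eta+\hbar^{1/2}=o(\eta^{1/2})$.

*Step 1: removing the local solves.* The second part of Lemma 2 applies to the interior large cubes. With (6.4), it gives for every family $g$
$$\operatorname{dist}\Big(\mathcal Hg-\sum_{\text{sites}}J_ig_i,\,V_0\Big)\le o(\eta^{1/2})[g].\tag{6.7}$$
By Lemma 4, $\|PTr\|_V\lesssim(t+o(1))\sigma\eta^{3/2}\|r\|_V$. Here
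$$t\sigma\eta^{3/2}\simeq\sigma k^{-1/2}2^\ell\le N^{3/2}c_2.$$
We fix $c_2$ so small that $\|PTr\|_V\le\varsigma\|r\|_V$. The second estimate in (5.6) then yields
$$\Phi(\lambda)=I+2(1-\lambda)P\mathcal S_h+O(\varsigma)\quad\text{on }Z.\tag{6.8}$$

*Step 2: the coarse error of a solution.* We claim that every $y=\mathcal S_hf$ satisfies
$$\operatorname{dist}\big(y-(\beta/L)^{1/2}\mathcal W\mathcal Py,\,V_0\big)\le\varsigma\big(\|f\|+L^{-1/2}\|y\|\big)+C_\kappa L^{-1/2}\|\mathcal Ny\|.\tag{6.9}$$
By (5.3), (6.7), (5.6), (6.4) and (5.4), we may replace $y$ modulo $V_0$ successively by $\mathcal Hy$, $\sum J_iy$ and $\sum J_i\hat y$. The errors are bounded by the first term on the right of (6.9). On a small cube write
$$\hat y=(y,\mathsf c_i)\mathsf c_i+(y,\mathsf s_i)\mathsf s_i+v_i.$$
The cosine terms give $(\beta/L)^{1/2}\mathcal W\mathcal Py$. By Lemma 6, the sine terms contribute at most $C\kappa L^{-1/2}\|y\|$.

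For the remainders, (6.4), (4.1) and an interpolation inequality give, for any $\delta>0$,
$$\|J_iv_i\|_V\lesssim L^{-1/2}\|D^2v_i\|_{L^2(\partial\Omega_i)}\le L^{-1/2}\big(\delta\|v_i\|_{H^3(\Omega_i)}+C_{\kappa,\delta}\|v_i\|_{L^2(\Omega_i)}\big).$$
By (5.5), the $\ell^2$ sum of the $H^3$ norms is $\lesssim\|y\|+\|f\|$. The $\ell^2$ sum of the $L^2$ norms is at most $\|\mathcal Ny\|+\|y-\hat y\|$. Choosing $\delta$ in terms of $\kappa$ and using (5.4) proves (6.9). By conjugation, (6.9) also holds with $\mathcal S_h^*$ in place of $\mathcal S_h$.

*Step 3: reduction to the mirrors.* Let $r\in Z$ and $y=2\mathcal S_hr$. Apply (6.9) to $\mathcal S_h^*g$. By (2.5) and Lemma 7, the right-hand side is at most $\varsigma L^{1/2}\|g\|$. Inserting this into (2.3) and using $b(r,V_0)=0$, we obtain
$$\big\|y-(\beta/L)^{1/2}\mathcal S_h\mathcal P^*\mathcal W^\sharp r\big\|\le\varsigma L^{1/2}\|r\|_V.\tag{6.10}$$
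In particular, $\|y\|\le CL^{1/2}\|r\|_V$.

If $g=\mathcal Ng$, then $\|\mathcal S_h^*g\|=o(L)\|g\|$ by Lemma 7, and (5.6) gives $\operatorname{dist}(\mathcal S_h^*g,V_0)=o(L^{1/2})\|g\|$. Thus (2.3) also yields $\|\mathcal Ny\|=o(L^{1/2})\|r\|_V$.

We now apply (6.9) to $y$ itself, insert (6.10), and use Lemma 7. Then (6.8) becomes
$$\Phi(\lambda)=I+(1-\lambda)\beta\,\mathcal A\mathcal B+O(\varsigma),\qquad\mathcal A=P\mathcal W,\quad\mathcal B=K\mathcal W^\sharp.\tag{6.11}$$

*Step 4: the reversed product.* On a small cube, any $v_0\in V_0$ has the form $u+t\psi_i(u_i-u)$. Here $u_i\in\mathcal H_iE_{i,\ell}$, and $u$ comes from the surrounding large cube. Since $u$ is discrete harmonic and agrees with $v_0$ on $\partial\Omega_i$, we have $u=\mathcal H_iv_0$. The function $w_i$ is $a$-orthogonal to both $u$ and $\psi_iu_i$. Hence, by (6.4), (4.1) and the Poincaré inequality,
$$|b(w_i,v_0)|\le|a(w_i,J_iv_0)|+2|(w_i,v_0)|\le(C_\kappa\eta+C\kappa)\|v_0\|_{H^1(\Omega_i)}.$$
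Taking $v_0=(I-P)\mathcal WG$, for which $\|v_0\|_V^2=\Re b(\mathcal WG,v_0)$, gives $\|(I-P)\mathcal W\|\le\varsigma$. Also, $b(w_i,w_i)=1+O(\kappa^2)$. Since $K$ is compact,
$$\mathcal B\mathcal A=K\mathcal P\mathcal P^*+O(\varsigma)=K+O(\varsigma).$$

*Step 5: the eigenvalue.* Take $m$ and $k$ large and $k^3h^2$ small, so that $\varsigma$ is small. Isolated eigenvalues persist under small perturbations. Thus $I+(1-\lambda)\beta\mathcal B\mathcal A$ has a singular point inside $\mathbb D$, and its inverse is bounded by $C$ on $\partial\mathbb D\cup\{0\}$.

The same holds for $I+(1-\lambda)\beta\mathcal A\mathcal B$. Indeed, $\mathcal A\mathcal B$ and $\mathcal B\mathcal A$ have the same nonzero eigenvalues, and
$$(I+\mu\mathcal A\mathcal B)^{-1}=I-\mu\mathcal A(I+\mu\mathcal B\mathcal A)^{-1}\mathcal B.$$

By (6.11), $\Phi(0)$ is invertible. This means $W\cap V_0=\{0\}$, so the coarse problem is well posed. Moreover, $\det\Phi$ and $\det(I+(1-\lambda)\beta\mathcal A\mathcal B)$ have the same winding number along $\partial\mathbb D$. Hence $\Phi(\lambda)$ is singular for some $\lambda\in\mathbb D$.

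By Lemma 1(i), there is $e\in W\setminus\{0\}$ with $e-\lambda Te\in V_0$. Applying $I-Q_0$ gives $\mathcal Ee=\lambda^{-1}e$. Take $\rho_0=\min_{\mathbb D}|\lambda|^{-1}$. ∎

### 6.3 Example 2: divergence under mesh refinement

The second mechanism is local. RAS-imp turns an oscillation just outside a subdomain into a much larger function inside it. Two auxiliary subdomains with very small weights will make the coarse correction return part of that function to the outside.

**Theorem 3 (The second term is attained).** Let (6.1) hold, with $m$ and $k$ large and $k^3h^2\le C_0$. There are $c_3,C_3>0$, independent of $k,h,\ell$, with the following property. If $k2^{-5\ell}\le c_1$ and $(kh)^{-1/2}2^{-3\ell/2}\ge C_3$, then some admissible decomposition of the square or cube satisfies
$$\rho(\mathcal E)\ge c_3(kh)^{-1/2}2^{-3\ell/2}.$$

*Proof.* Start with the single site $x_i=0$ and $t=\frac12$, and let $V_0$ and $T$ belong to this decomposition. If $v$ is supported in $\{|x|_\infty\le2\kappa\}$, then its local errors on all large cubes vanish. Hence $Tv=\frac12\psi_i(v-Q_iv)$. In particular, $T=0$ on $V_{h,i}^0$.

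*Step 1: an amplified function.* Let $\omega=\eta\kappa/C_*$, with an absolute constant $C_*$ chosen below. Since $\hbar\le\eta^3/C_3^2$, the ratio $\hbar/\omega^2$ is small for large $C_3$. Translates of one bump span a real space of data of width $\omega$. Its dimension is at least $c(C_*/\eta)^{d-1}$, and on it the norms $\|g\|_{L^2(F)}$ and $\|g\|_*$ are equivalent.

For such $g$, let $v_1\in V_h$ have the nodal values of $g$ on the grid plane just outside $F$, and zero values elsewhere. Then $\|v_1\|_V\le C\sigma\|g\|_*$. Set $u=-Q_iv_1$ and $v_2=Tv_1=\frac12\psi_iu$. Integration over the layer of elements outside $F$ gives
$$a_i(u,w)=\hbar^{-1}\langle g,w\rangle_F-\tfrac\hbar6a_F(g,w)\qquad\forall w\in V_{h,i}.$$
Taking $w=u$ and imaginary parts, and using (6.3), we get $\|u\|_{L^2(F)}\le C\hbar^{-1}\|g\|_*$.

Next take $w=z$ from Lemma 5 with $p(s)=1-\mathrm is$, for which $\mathrm i\bar p(0)-\bar p'=0$. By (6.2) and (6.3),
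$$c\hbar^{-1}\|g\|_*^2\le C\omega^{-2}\|g\|_*^2+C\kappa\omega^{-3/2}\|g\|_*\|v_2\|_V.$$
The first term on the right can be absorbed. Therefore
$$\|v_2\|_V\gtrsim\sigma\eta^{3/2}\|v_1\|_V.\tag{6.12}$$

The restrictions of $V_0$ to $D_i$ form a space of dimension at most $C\eta^{1-d}$. If $C_*$ is large, we can therefore choose $g\ne0$ with $a(v_1,V_0)=a(v_2,V_0)=0$. Since $V_0$ has a real basis, the whole space
$$\mathcal Y=\operatorname{span}\{v_1,\Re v_2,\Im v_2\}$$
is then $a$-orthogonal to $V_0$.

Normalize $v_1$ so that $a(v_1,v_1)=1$. Let $v_3$ be whichever of $\Re v_2$ and $\Im v_2$ has the larger $a$-norm, normalized in the same way. Put $\varphi=v_1+v_3$. The supports of $v_1$ and $v_2$ have disjoint interiors, so (6.12) gives
$$a(\varphi,\varphi)=2,\qquad|a(v_2,\varphi)|\gtrsim\sigma\eta^{3/2}.\tag{6.13}$$

*Step 2: inserting $\varphi$ into the coarse space.* Add two cubes $\Omega_\pm$ of side $13\kappa$, centred at $\pm\kappa e_1$. Let $\Sigma_+$ and $\Sigma_-$ be the sets of nodes with $|x|_\infty=4\kappa$ and $|x|_\infty=5\kappa$.

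For multilinear elements on squares or cubes, the off-diagonal stiffness entries are nonpositive. The matrix of $a$ therefore has strictly negative entries for all neighbouring interior nodes. It is also positive definite on the interior nodes of each box considered here. Consequently, a discrete harmonic function on such a box with nonnegative, nonzero boundary values is positive at every interior node.

Restrict the real functions in $\mathcal H_\pm E_{\pm,\ell}$ to $\Sigma_\pm$. The nonnegative restrictions form a pointed polyhedral cone, which is nontrivial because it contains the restriction of $\mathcal H_\pm1$. Let $u_\pm$ generate an extreme ray, and let $\mathcal Z_\pm\subset\Sigma_\pm$ be its zero set. Then $u_\pm>0$ at the nodes strictly inside $\Sigma_\pm$.

By extremality, every restriction that vanishes on $\mathcal Z_\pm$ is a multiple of that of $u_\pm$. Complete $u_\pm$ by functions $u_\pm^{(j)}$ to a basis of $\mathcal H_\pm E_{\pm,\ell}$ modulo the functions that vanish on $\Sigma_\pm$, and hence inside it. The $u_\pm^{(j)}$ are then linearly independent on $\mathcal Z_\pm$.

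Let $\theta\in V_h$ equal a multiple of $u_+$ at the nodes with $|x|_\infty\le3\kappa$, and zero at all other nodes. Choose the multiple so large that $\theta\ge|\varphi|$. For $\varepsilon>0$ define
$$\chi_\pm=\varepsilon1_{\mathcal Z_\pm}+\varepsilon^2(\theta\pm\varphi)/u_\pm,$$
where $1_{\mathcal Z_\pm}$ is the nodal indicator and the quotient is zero for $|x|_\infty>3\kappa$. Subtract $\chi_++\chi_-$ from the weight of the surrounding large cube. For small $\varepsilon$ the new decomposition is admissible, and
$$\varepsilon^{-2}\chi_\pm u_\pm=\theta\pm\varphi,\qquad\varepsilon^{-1}\chi_\pm u_\pm^{(j)}\to1_{\mathcal Z_\pm}u_\pm^{(j)}\quad(\varepsilon\to0).$$

Each $v_0\in V_0$ is replaced by $v_0-(\chi_++\chi_-)u_0$, where $u_0$ is the discrete harmonic function on $D_i$ with the boundary values of $v_0$. Thus a spanning set of the new coarse space converges to a basis of $V_0$ together with the functions
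$$\theta,\qquad\varphi,\qquad1_{\mathcal Z_\pm}u_\pm^{(j)}.\tag{6.14}$$

This limiting family is linearly independent. Suppose that a combination of the functions (6.14) equals some $v_0\in V_0$. Then $v_0=0$ on $\partial D_i$, so $u_0=0$, and $v_0$ vanishes on $D_i\setminus\Omega_i$. The values on $\Sigma_\pm$, on $|x|_\infty=3\kappa$ and on the support of $v_1$ show in turn that all coefficients vanish.

The coarse spaces therefore converge to the span $V_*$ of $V_0$ and (6.14). By Theorem 1, the Galerkin projection $Q_*$ onto $V_*$ exists. Hence the error transfer operators converge to $\mathcal E_*=(I-Q_*)T$ as $\varepsilon\to0$.

*Step 3: the eigenvalue.* The space $\mathcal Y$ is $a$-orthogonal to $V_0$ by Step 1. It is orthogonal to $\theta$ because $u_+$ is discrete harmonic, and to the last functions in (6.14) because the supports are disjoint. Since $\varphi\in\mathcal Y$, we obtain $Q_*v=\frac12a(v,\varphi)\varphi$ for $v\in\mathcal Y$. Therefore
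$$\mathcal E_*\Re v_2=\mathcal E_*\Im v_2=0,\qquad\mathcal E_*v_1=v_2-\tfrac12a(v_2,\varphi)(v_1+v_3).$$
So $\mathcal Y$ is invariant, and $-\frac12a(v_2,\varphi)$ is an eigenvalue of $\mathcal E_*$. By (6.13) and the continuity of eigenvalues, the theorem holds for sufficiently small $\varepsilon>0$. ∎

### 6.4 The critical level

Fix $\Lambda$ large enough for the constructions above. Let $\ell_*(k,h)$ be the smallest integer with the following property: for every level $\ell\ge\ell_*$ resolved by the fine mesh, and every admissible decomposition, the iteration is well defined and converges from every initial guess.

**Corollary 1 (Sharp worst-case level).** Consider the square or the cube with multilinear elements and the coarse space of Section 4. Let (6.1) hold with $m$ large and fixed, $k$ sufficiently large and $k^3h^2$ sufficiently small. Then
$$\ell_*(k,h)=\max\Big\{\tfrac15\log_2k,\ \tfrac13\log_2\tfrac1{kh}\Big\}+O(1),$$
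uniformly in $k$ and $h$.

*Proof.* The upper bound follows from Theorem 1. For the lower bound, fix $c_4>0$ with $c_4^{-3/2}\ge\max\{C_3,2/c_3\}$, and then $N\ge1$ with $(2/(c_4N))^5\le c_1$.

If $(kh)^{-1/3}>Nk^{1/5}$, choose $\ell$ such that $\frac12c_4(kh)^{-1/3}<2^\ell\le c_4(kh)^{-1/3}$. Theorem 3 applies and gives $\rho(\mathcal E)\ge2$. Otherwise, Theorem 2 gives divergence at a level $\frac15\log_2k+O(1)$. In both cases the divergent level is within $O(1)$ of the stated maximum. ∎

**Remark 2.** The two regimes meet at $h\simeq k^{-8/5}$. A lower bound on $h$, such as the condition $h\ge Ck^{-3}$ in [6], cannot be dropped from a theorem that covers all partitions of unity in our setting. At the level $\ell=\lceil2\log_2k\rceil$, Theorems 1 and 3 show that the exact requirement is $h\gtrsim k^{-7}$.

## 7 Conclusion

For subdomains of a small fixed fraction of a wavelength, with all traces kept next to the physical boundary, we have found the level at which the edge multiscale hybrid Schwarz iteration converges for every Lipschitz partition of unity. On the square and the cube this level is optimal up to an additive constant. On meshes with $h\simeq k^{-3/2}$ it is $\frac15\log_2k$. Any further reduction in this setting must use additional properties of the decomposition or its weights, or a different iteration. Two questions remain open: whether the enrichment next to the boundary can be removed without raising the level, and at which level divergence sets in for the periodic partitions of unity used in computations.
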